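\documentclass{article}
\usepackage{amsmath,amssymb}
\title{The Afriat--Varian test along a Brownian price path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{{\bf R}}
\def\BB{{\bf B}}
\def\PP{{\bf P}}
\def\EE{{\bf E}}
\def\one{{\bf 1}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
A smooth regular rational demand for $n$ goods receives a fixed
non-integrable perturbation multiplied by $\eps$. It is observed at $T$
equally spaced dates of a fixed period, during which the logarithms of
the prices (relative to expenditure) follow a nondegenerate Brownian
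motion. We prove that for $n\ge4$ the generalized axiom of revealed
preference starts to detect the perturbation at $\eps$ of order
$1/\log T$. For homogeneous demand and the homogeneous axiom the
threshold has order $(\log T)^{-(n-3)/(n-5)}$ if $n\ge6$. It is
$\exp(-\Theta(\sqrt{\log T}))$ if $n=5$ and $T^{-\Theta(1)}$ if $n=3,4$.
\end{abstract}

\section{Introduction}

Since the work of Antonelli, Volterra and Slutsky it has been known that
demand for three or more goods comes from a utility function only if a
certain differential form satisfies the Frobenius condition. Revealed
preference theory replaced this condition by the absence of cycles, and
the Afriat--Varian theorem \cite{Afriat,Var82,Var83} turned it into an
exact test for finite market statistics. The Frobenius condition is a
system of equalities, so an arbitrarily small perturbation can destroy
it. Nevertheless aggregate time series often pass the test
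\cite{Var82}, even in its homogeneous form \cite{MM}. A.~Shananin and
S.~Tarasov \cite{ST} point to both facts, and report that violations are
met during large structural changes such as the Great Depression. They
prove that statistics which pass the homogeneous test strictly admit
smooth, mutually dual indices of prices and quantities.

How much evidence for integrability does such a time series give? The
usual reservation is that growth of income keeps the budget planes from
crossing \cite{Var82,BBC}. It does not concern the homogeneous test,
which ignores income. We study a different obstacle: the observed prices
lie on one irregular trajectory. {\em We ask how many observations of a
diffusing price vector are needed before a violation of integrability of
size $\eps$ produces a revealed preference cycle.}

We take a smooth rational demand with nondegenerate substitution
effects, and a fixed smooth perturbation that breaks integrability to
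first order at the initial prices. The logarithms of the prices relative
to expenditure form a nondegenerate Brownian motion, sampled $T$ times
in a fixed period. Purchases are observed without error, and the number
$n$ of goods is fixed. Theorem~\ref{main} gives, up to constant factors,
the following values of $\log T$ at which the tests begin to reject as
$\eps\to0$.

\begin{center}
\begin{tabular}{l|c|c}
test & goods & $\log T$\\ \hline
generalized axiom & $n\ge4$ & $1/\eps$\\
homogeneous axiom, homogeneous demand & $n\ge6$ & $\eps^{-(n-5)/(n-3)}$\\
 & $n=5$ & $\log^2(1/\eps)$\\
 & $n=3,4$ & $\log(1/\eps)$
\end{tabular}
\end{center}

So in this model the generalized axiom needs exponentially many
observations from four goods on, although the budget planes cross all
the time. The homogeneous axiom needs only polynomially many for three
or four goods, and loses this property at five. Under the conditions
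which ensure that it is passed, the data are generated exactly by a
smooth price index that is $C^2$-close to the unperturbed one
(Corollary~\ref{smooth}).

The relation between small Slutsky asymmetry and cycles on specially
chosen budgets is due to Shafer \cite{Shafer} and to Jerison and Jerison
\cite{JJ92,JJ96}. The closest work on power is that of Gauthier,
Malhotra and Troccoli Moretti \cite{GMT}, who give sample sizes
polynomial in $1/\eps$ for Lipschitz demand and {\em independently}
drawn budgets. Power against purely random choice was considered by
Bronars \cite{Bronars} and, for fixed $T$ and growing $n$, by Crawford
and Tian \cite{CT}. Klemashev and Shananin \cite{KS} found in
simulations on trade statistics that the homogeneous axiom is much more
powerful than the generalized one. We know of no earlier result on the
detection threshold for a diffusing price series.

\section{Notation}

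The Euclidean norm is $\|\cdot\|$, the closed ball with center $z$ and
radius $a$ is $\BB(z,a)$, and $\oplus$ is the Minkowski sum. Put
$\one=(1,\dots,1)$ and $L=\log T$. The letters $c,C$ denote positive
constants which do not depend on $T$ or $\eps$ and may change from line
to line. An event holds {\em with high probability} if its probability
tends to one as $T\to\infty$.

A {\em chain} in a set $X\subset\RR^m$ is a sequence
$\gamma=(x_0,\dots,x_k)$ of points of $X$ with $x_i\ne x_{i-1}$. We
identify it with its polygonal line. A {\em subchain} consists of
consecutive terms. A chain with $k\ge2$ and $x_k=x_0$ is a {\em cycle}.
The {\em energy} of $\gamma$ is
$$E(\gamma)=\sum_{i=1}^k\|x_i-x_{i-1}\|^2 .$$
Close $\gamma$ by the segment from $x_k$ to $x_0$. The {\em area}
$\cA(\gamma)$ is the supremum of $|\oint\omega|$ along this closed line,
over all $C^1$ one-forms $\omega$ such that $|d\omega(e,e')|\le1$ on the
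convex hull of $\gamma$ for all unit vectors $e,e'$. Energy and area
scale in the same way. Stokes' formula for the triangles
$x_0x_{i-1}x_i$ gives
\begin{equation}\label{trivial}
\cA(\gamma)\le\Big(\sum_i\|x_i-x_{i-1}\|\Big)^2\le kE(\gamma).
\end{equation}
A chain is {\em descending} if for some unit vector $\nu$ we have
$\nu\cdot(x_j-x_i)\le\frac12\|x_j-x_i\|$ for all $i<j$.

By $W$ we denote standard Brownian motion in $\RR^m$. We use the
following known facts; see \cite{MP} for the classical ones.

\begin{itemize}
\item[(B1)] If $m\ge4$, then almost surely $W$ has no double points and
its range is polar, i.e.\ is almost surely missed by an independent
Brownian motion started off it \cite{DEK}.

\item[(B2)] If $m\ge3$, a ball of radius $a$ is hit from a point at
distance $d\ge a$ from its center with probability $(a/d)^{m-2}$. A
compact set $F$ is hit from $x\notin F$ with probability
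$c_m\int\|x-z\|^{2-m}\mu_F(dz)$, where $\mu_F$ has total mass $\capa F$.
The capacity $\capa F$ is monotone, subadditive, translation invariant
and homogeneous of degree $m-2$.

\item[(B3)] If $m=4$, then
$t^{-1}\log t\cdot\capa(W[0,t]\oplus\BB(0,1))$ converges in mean square
to a constant as $t\to\infty$ \cite{ASS}.

\item[(B4)] Let $f(0)=0$ and $I(f)=\int_0^\tau\|f'\|^2$. The
Cameron--Martin formula gives
$\PP(W+f\in G)\le e^{I(f)/2}\,\PP(W\in G)^{1/2}$ for a set $G$ of paths
on $[0,\tau]$. Together with the small ball estimate it gives
$\PP(\max_{[0,\tau]}\|W-f\|\le s)\ge e^{-I(f)/2-C\tau/s^2}$ for
$\tau\ge s^2$.
\end{itemize}

\section{Threshold theorem}

Let $S=\{p^t,q^t\}$, $t=0,\dots,T$, be market statistics with positive
prices normalized by $p^tq^t=1$. Let $\Lambda(s,t)=\log(p^tq^s)$ be the
logarithm of the Laspeyres index. The Afriat--Varian theorem has two
forms.

\smallskip
1. $S$ is rationalizable by a continuous, increasing, concave utility
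function if and only if it satisfies the {\em generalized axiom}: there
is no cycle of observations with $\Lambda\le0$ on all edges and
$\Lambda<0$ on some edge.

2. The utility function can moreover be chosen positively homogeneous if
and only if $S$ satisfies the {\em homogeneous axiom}: the sum of
$\Lambda$ over every cycle is nonnegative.
\smallskip

We say that the generalized axiom holds {\em strictly} if no cycle has
$\Lambda\le0$ on all edges. The homogeneous axiom holds {\em strictly}
if all the sums are positive; this is the hypothesis of the smooth
theorem of \cite{ST}.

We describe demand by the budget shares $w_i=p_iq_i$ as functions of
$y=(\log p_1,\dots,\log p_n)$. A {\em share function} is a $C^\infty$
map $w:\RR^n\to\RR^n$ with positive components and $\one\cdot w=1$. It
is {\em homogeneous} if $w(y+s\one)=w(y)$ for all real $s$.

\begin{definition}
A function $u\in C^\infty(\RR^n)$ is {\em regular} if its partial
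derivatives are positive and $\diag(\nabla u)-D^2u$ is everywhere
positive definite on the hyperplane orthogonal to $\nabla u$. It is
{\em homogeneous} if $u(y+s\one)=u(y)+s$.
\end{definition}

Here $-u$ is the indirect utility. Regularity is the usual nondegeneracy
of the Slutsky matrix: the Hessian of $U(p)=u(\log p)$ is negative
definite on the hyperplane orthogonal to $\nabla U$. In the homogeneous
case $e^U$ is the price index. By Roy's identity the rational shares are
$$w^0=\nabla u/\lambda,\qquad\lambda=\one\cdot\nabla u .$$
Let $w^1$ be another share function, and let it govern a fraction $\eps$
of the expenditure:
$$w^\eps=w^0+\eps g,\qquad g=w^1-w^0,\qquad\omega=\lambda\,g\cdot dy .$$
The form $\alpha=\lambda w^\eps\cdot dy=du+\eps\omega$ satisfies
$\alpha\wedge d\alpha=\eps\,du\wedge d\omega+O(\eps^2)$. We assume that
the Frobenius condition fails to first order at the initial point $y_0$:
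\begin{equation}\label{nonint}
(du\wedge d\omega)(y_0)\ne0 .
\end{equation}
If $u$ and $w^1$ are homogeneous, this is equivalent to
$d\omega(y_0)\neq0$.

The logarithmic prices are $Y(s)=y_0+\sigma W(s)$, $0\le s\le1$, where
$\sigma$ is an invertible $n\times n$ matrix. We also allow any process
whose law is absolutely continuous with respect to this one, for example
one with a bounded drift. The statistics $S_T$ consist of the prices at
the dates $t/T$, $t=0,\dots,T$, and the purchases prescribed by
$w^\eps$. Thus $\Lambda$ is given by
$$\Lambda_\eps(y,y')=\log\sum_iw_i^\eps(y)\,e^{y_i'-y_i}.$$

\begin{theorem}[Threshold theorem]\label{main}
Fix $n\ge3$, a regular $u$, a share function $w^1$ and a price process
as above, and assume (\ref{nonint}). Let $T\to\infty$ and
$0<\eps=\eps_T\to0$. Each of the following conclusions holds with high
probability.
\begin{enumerate}
\item Let $n\ge4$. Then $S_T$ satisfies the generalized axiom strictly
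if $\eps\log T\to0$, and violates it if $\eps\log T\to\infty$.
\end{enumerate}
In the remaining statements $u$ and $w^1$ are homogeneous, and $c,C$
depend only on $n$.
\begin{enumerate}\setcounter{enumi}{1}
\item Let $n\ge6$. Then $S_T$ satisfies the homogeneous axiom strictly
if $\eps(\log T)^{(n-3)/(n-5)}\to0$, and violates it if this quantity
tends to infinity.
\item Let $n=5$. Then $S_T$ satisfies the homogeneous axiom strictly if
$\eps\le e^{-C\sqrt{\log T}}$, and violates it if
$\eps\ge e^{-c\sqrt{\log T}}$.
\item Let $n=3$ or $4$. Then $S_T$ satisfies the homogeneous axiom
strictly if $\eps T\to0$, and violates it if $\eps\ge T^{-c}$.
\end{enumerate}
\end{theorem}

{\bf Proof.} An absolutely continuous change of measure preserves events
of high probability, so we take $Y=y_0+\sigma W$. For the first
statement we work in the whole space and put $m=n$. For the others we
work in the quotient $\RR^n/\RR\one$ and put $m=n-1$; the form $\omega$
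and the function $\Lambda_\eps(y,y')-u(y')+u(y)$ descend to it. In both
cases we choose affine coordinates $x\in\RR^m$ in which the process is a
standard Brownian motion started at $0$. It stays in a large ball
$\BB_0$ about $0$ with probability as close to one as we wish. It is
therefore enough to fix $\BB_0$ and argue on this event.

The first lemma reduces both axioms to a comparison of area with energy.
We write $\int_x^{x'}\omega$ for the integral over a segment, and
$\Delta u$ for the increment of $u$ from the first observation to the
second.

\begin{lemma}[Afriat inequalities]\label{afriat}
There is $\kappa>0$ such that for small $\eps$ and all $x,x'\in\BB_0$
the following hold.

(i) In the homogeneous setting ($m=n-1$),
$$\kappa\|x'-x\|^2\le\Lambda_\eps-\Delta u-\eps\int_x^{x'}\omega
\le C\|x'-x\|^2 .$$

(ii) In the general setting ($m=n$),
\begin{equation}\label{taylor}
\lambda(x)\Lambda_\eps=\Delta u+\eps\int_x^{x'}\omega+O(\|x'-x\|^2),
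\end{equation}
and $\Lambda_\eps\le0$ implies
\begin{equation}\label{step}
\Delta u+\eps\int_x^{x'}\omega\le-\kappa\|x'-x\|^2 .
\end{equation}
\end{lemma}

{\bf Proof.} We first note that
\begin{equation}\label{quasi}
\Lambda_0(y,y')\le0,\quad y'\ne y\quad\Longrightarrow\quad u(y')<u(y).
\end{equation}
Indeed, on the segment from $p$ to $p'$ the function $U$ has a
nonpositive derivative at $p$ and a negative second derivative at every
critical point, so it decreases strictly. Next, $\one\cdot g=0$ gives
\begin{equation}\label{pert}
\Lambda_\eps-\Lambda_0=\eps\,g(y)\cdot(y'-y)+O(\eps\|x'-x\|^2),
\end{equation}
and $\lambda(y)g(y)\cdot(y'-y)=\int_x^{x'}\omega+O(\|x'-x\|^2)$. The
function $\lambda(y)\Lambda_0-\Delta u$ vanishes to first order on the
diagonal. This proves (\ref{taylor}) and the upper bound in ({\em i}).

In ({\em i}) we have $\lambda=1$. The function $\Lambda_0-\Delta u$ is
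positive for $x\ne x'$: shift $y'$ along $\one$ to make $\Lambda_0=0$
and use (\ref{quasi}). Its Hessian in $x'$ on the diagonal is positive
definite by regularity. By compactness it is at least
$2\kappa\|x'-x\|^2$, and (\ref{pert}) completes the proof of ({\em i}).

For (\ref{step}) put
$F_M=\lambda(y)(e^{M\Lambda_0}-1)/M-\Delta u$. This function is
nondecreasing in $M>0$ and vanishes to first order on the diagonal. Its
Hessian in $y'$ there is
$\diag(\nabla u)-D^2u+(M-1)\lambda w^0(w^0)^\top$, which is uniformly
positive definite on $\BB_0$ for large $M$. At every pair $x\ne x'$ we
have $F_M>0$ for large $M$, by (\ref{quasi}) if $\Lambda_0\le0$ and
trivially otherwise. Monotonicity and compactness give one $M$ with
$F_M\ge2\kappa\|x'-x\|^2$ on $\BB_0\times\BB_0$. If $\Lambda_\eps\le0$,
then by (\ref{pert})
$$\lambda(y)(e^{M\Lambda_0}-1)/M\le-\eps\int_x^{x'}\omega+C\eps\|x'-x\|^2,$$
and (\ref{step}) follows for small $\eps$. \hfill$\Box$

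\smallskip
The next two lemmas are the main technical tools. They are proved in
Sections~\ref{secarea} and~\ref{seccycle}. Both concern the set
$X=\{W(0),W(1),\dots,W(T)\}$. Their inequalities are invariant under
scaling, so they apply equally to the points $W(t/T)$.

\begin{lemma}[Area]\label{area}
Let $m\ge4$. With high probability the following hold, with $C$
depending only on $m$.

(i) Every chain in $X$ satisfies $\cA(\gamma)\le K_TE(\gamma)$, where
$K_T=CL^{(m-2)/(m-4)}$ for $m\ge5$ and $K_T=e^{C\sqrt L}$ for $m=4$.

(ii) For every $r_0>0$ and every chain $\gamma$ in $X$ whose subchains
of diameter at most $r_0$ are all descending,
$$\cA(\gamma)\le C(1+\diam\gamma/r_0)^2\,L\,E(\gamma).$$
\end{lemma}

\begin{lemma}[Cycle]\label{cycle}
Let $m\ge2$ and let $\Omega\ne0$ be a constant two-form. With high
probability the points $W(t)\in X$ with $t\le\sqrt T$ contain a cycle
$\gamma$ with at most $T^{1/50}+1$ edges such that
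$$\Big|\oint_\gamma\tfrac12\Omega(x,dx)\Big|\ge c(\Omega)K'_TE(\gamma).$$
Here $K_T'=L^{(m-2)/(m-4)}$ for $m\ge5$, $K_T'=e^{c\sqrt L}$ for $m=4$
and $K_T'=T^c$ for $m=2,3$, with $c$ depending only on $m$.
\end{lemma}

{\bf Statements 2--4.} Summing Lemma~\ref{afriat}({\em i}) over a cycle
gives
\begin{equation}\label{sum}
\kappa E(\gamma)+\eps\oint_\gamma\omega\le\sum_\gamma\Lambda_\eps
\le CE(\gamma)+\eps\oint_\gamma\omega .
\end{equation}
It suffices to check the axiom on cycles without repeated vertices. For
them $|\oint\omega|\le CK_TE(\gamma)$, by Lemma~\ref{area}({\em i}) if
$m\ge4$, and by (\ref{trivial}) with $K_T=T+1$ if $m=2,3$. So the axiom
holds strictly when $\eps K_T\to0$.

Conversely, apply Lemma~\ref{cycle} with $\Omega=d\omega(0)$. With high
probability the observations with $t\le\sqrt T$ lie in
$\BB(0,T^{-1/5})$, where $d\omega=\Omega+O(T^{-1/5})$. By
(\ref{trivial}) the integrals of $\omega$ and $\frac12\Omega(x,dx)$ over
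our cycle differ by $O(T^{-1/5+1/50})E(\gamma)$. For one of its two
orientations (\ref{sum}) gives
$\sum\Lambda_\eps\le(C-c\eps K_T')E(\gamma)$, which is negative when
$\eps K'_T\to\infty$. Since $m=n-1$, statements 2--4 follow after
adjusting the constants.

\smallskip
{\bf Statement 1, absence of cycles.} Let $\eps L\to0$ and assume the
conclusion of Lemma~\ref{area}({\em ii}). We claim that every chain
$\gamma=(x_0,\dots,x_k)$ of observations with $\Lambda_\eps\le0$ on all
edges satisfies
\begin{equation}\label{claim}
u(x_k)-u(x_0)+\tfrac\kappa2E(\gamma)\le C_1\eps\|x_k-x_0\| .
\end{equation}
No cycle satisfies (\ref{claim}), so the claim gives the strict axiom.

Let $\gamma'=(x_0,\dots,x_{k-1})$. Stokes' formula for the triangle
$x_0x_{k-1}x_k$ gives
\begin{equation}\label{open}
\Big|\int_\gamma\omega\Big|\le C_1\cA(\gamma')+C_1\|x_k-x_0\|,
\end{equation}
where $C_1$ depends only on $\omega$ and $\BB_0$. This is our choice of
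$C_1$. We use induction on $k$, the case $k=0$ being trivial. By the
inductive hypothesis, $u(x_j)-u(x_i)\le C_1\eps\|x_j-x_i\|$ for $i<j<k$.
If $x_i,x_j$ belong to a subchain of $\gamma'$ with diameter at most
$r_0$ and first vertex $z$, then
$$\nabla u(z)\cdot(x_j-x_i)\le(C_1\eps+Cr_0)\|x_j-x_i\| .$$
The gradient is bounded away from zero on $\BB_0$. Hence for a small
fixed $r_0$ and small $\eps$ all these subchains are descending, and
$\cA(\gamma')\le CLE(\gamma)$ with $C$ independent of $k$. Summing
(\ref{step}) over $\gamma$ and using (\ref{open}), we obtain
(\ref{claim}) as soon as $C_1C\eps L\le\kappa/2$.

\smallskip
{\bf Statement 1, existence of a cycle.} Let $\eps L\to\infty$. Put
$h=T^{-1/8}$ and $k=\lfloor c_1L\rfloor$, with $c_1$ to be chosen. Cut
the time interval $[0,T^{-1/8}]$ into at least $cT^{1/8}/L$ windows of
duration $3kh^2$. With high probability the path stays in any prescribed
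neighborhood of $0$ during this time, and moves by at most $h^3$ during
every time interval of length $1/T$.

Let $x_*$ be the position at the beginning of a window, and put
$\Omega=d\omega(x_*)$. By Taylor's formula
$$\omega=dF+\tfrac12\Omega(x-x_*,dx)+O(\|x-x_*\|^2),$$
where $F$ is a quadratic polynomial with bounded coefficients. Put
$u_*=u+\eps F$ and $e_0=\nabla u_*(x_*)/\|\nabla u_*(x_*)\|$. By
(\ref{nonint}) there are orthonormal vectors $e_1,e_2$ orthogonal to
$e_0$ with $\Omega(e_1,e_2)\le-c_2$, where $c_2>0$ is fixed. Put
$$z_i=x_*+kh\Big(e_1\cos\frac{2\pi i}k+e_2\sin\frac{2\pi i}k\Big),
\qquad z_i^\pm=z_i\pm2\delta he_0,$$
with a small constant $\delta>0$. Let $f$ be the piecewise linear path
which goes from $x_*$ to $z_0^-$ in time $kh^2$, then visits
$z_0^+,z_1^-,z_1^+,\dots,z_{k-1}^+$ at intervals $h^2$, and then rests.
We have $I(f)\le Ck$. By (B4), given the past, $W$ stays within
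$\delta h$ of $f$ throughout the window with probability at least
$e^{-C(\delta)k}$. This is at least $T^{-1/16}$ if $c_1=c_1(\delta)$ is
small. So with high probability it happens in some window.

In that window
$u_*(x)-u_*(x_*)=\|\nabla u_*(x_*)\|\,e_0\cdot(x-x_*)+O(k^2h^2)$, and
$k^2h^2=o(h)$. Hence $u_*(W)-u_*(x_*)$ changes sign while $f$ goes from
$z_i^-$ to $z_i^+$. The observation $x_i$ nearest in time to a zero
satisfies
$$\|x_i-z_i\|\le4\delta h,\qquad|u_*(x_i)-u_*(x_*)|\le h^2 .$$
With indices taken modulo $k$, and $\delta$ small enough,
$$\Omega(x_i-x_*,x_{i+1}-x_*)\le-c_2k^2h^2\sin\frac{2\pi}k+C\delta kh^2
\le-2c_2kh^2 .$$
Now (\ref{taylor}) gives
$\lambda(x_i)\Lambda_\eps(x_i,x_{i+1})\le(C-c_2\eps k)h^2<0$ for all
$i$. Thus the generalized axiom is violated. This proves the theorem,
given Lemmas~\ref{area} and~\ref{cycle}. \hfill$\Box$

\smallskip
Below the threshold the rationalizing index need not have large
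curvature.

\begin{corollary}[Smooth rationalization]\label{smooth}
Let $u$ and $w^1$ be homogeneous, and let $\eps$ satisfy the condition
for the strict axiom in statement 2, 3 or 4. Then for every $\delta>0$,
with high probability, there is a regular homogeneous $u_T$ whose demand
reproduces all the observations of $S_T$, and such that $u_T-u$ and its
first and second derivatives are everywhere at most $\delta$ in absolute
value.
\end{corollary}

{\bf Proof.} Again fix $\BB_0$; we have $\eps K_T\to0$. Give the edge
from $x$ to $x'$ the weight $\omega_x(x'-x)+CK_T\|x'-x\|^2$. For large
$C$ no cycle of observations has negative weight, by the bound used
after (\ref{sum}). Let $\varphi(x)$ be the least weight of a chain from
$0$ to $x$. Then $\varphi(x')-\varphi(x)$ does not exceed the weight of
the edge. Exchanging $x$ and $x'$ and using that $\omega$ is Lipschitz,
we get
$$|\varphi(x')-\varphi(x)-\omega_x(x'-x)|\le C'K_T\|x'-x\|^2 .$$
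By Whitney's theorem \cite[Ch.~VI]{Stein}, $\varphi$ has an extension
with $d\varphi=\omega$ at the observations and with $C^{1,1}$ norm
$O(K_T)$. For a finite set Whitney's construction is $C^\infty$, since
it is affine near each point of the set. Multiply it by a fixed smooth
function with compact support which equals one near $\BB_0$, and put
$u_T=u+\eps\varphi$. Regularity persists under $C^2$-small changes over
a compact part of the quotient, and $\nabla u_T=w^\eps$ at the
observations. \hfill$\Box$

\section{Area lemma}\label{secarea}

In this section $\cC$ is either the class of all chains or the class of
descending chains. Both are closed under passing to subchains.

An {\em arc} is a part of a polygonal line traversed during an interval
of the parameter. We spread the energy of each edge uniformly along it,
so that every arc has an energy. A piece of length $s$ of an edge of
length $l$ has energy $sl\ge s^2$. The {\em core} of an arc is the
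subchain formed by the vertices through which it passes. An
{\em $a$-arc} stays within distance $a$ of its initial point and ends at
distance exactly $a$ from it.

For $x\in X$ let $D(x,r)$ be the supremum of $r^2/E(\alpha)$ over all
arcs $\alpha$ of chains in $X$ of class $\cC$ such that $\alpha$ lies in
the annulus $r\le\|z-x\|\le2r$ and has diameter at least $r$. If there
are no such arcs, put $D(x,r)=0$. Let
$$D^*=\max_{x\in X}\sum_rD(x,r),$$
where, here and below, $r$ runs over the integer powers of two.

\begin{lemma}[Annuli]\label{annuli}
If all subchains of a chain $\gamma$ in $X$ with diameter at most
$r_0\in(0,\infty]$ belong to $\cC$, then
$\cA(\gamma)\le C(1+\diam\gamma/r_0)^2(1+D^*)E(\gamma)$.
\end{lemma}

{\bf Proof.} Let $N(r)$ be the largest number of nonoverlapping arcs of
$\gamma$ with diameter at least $r$. We construct nested partitions
$\Pi_r$ of $\gamma$ into arcs of diameter at most $r$. For
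$r>\diam\gamma$ the partition is trivial. To obtain $\Pi_r$, cut
successive pieces of diameter $r$ from each arc of $\Pi_{2r}$ until the
remainder has smaller diameter. If $j$ pieces are cut from an arc, the
old chord and the new chords bound at most $j$ triangles of area at most
$2r^2$. The integrals of a form over the inscribed polygons tend to its
integral over $\gamma$ as $r\to0$. Therefore
$$\cA(\gamma)\le2\sum_rr^2N(r)\le
C(1+\diam\gamma/r_0)^2\sum_{r\le r_0}r^2N(r),$$
because $N(r)$ is nonincreasing and vanishes for $r>\diam\gamma$.

For each $r\le r_0$ choose $N(r)$ nonoverlapping arcs of diameter
exactly $r$. An edge of length $l\ge r/8$ overlaps at most
$l/r+2\le17l/r$ of them. The contribution of such arcs to the last sum
is at most $\sum_{r\le8l}17lr\le Cl^2$ for each edge, hence at most
$CE(\gamma)$ in all.

Each remaining arc has a core $\gamma_0$ with diameter between $3r/4$
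and $r$, so $\gamma_0\in\cC$. For every vertex $x$ of $\gamma_0$, this
chain crosses the annulus with center $x$ and radii $r/8$ and $r/4$.
Thus $(r/8)^2\le D(x,r/8)E(\gamma_0)$ for every such $x$, and
consequently
$$r^2\le64\sum_{(x,x')}D(x,r/8)\|x'-x\|^2,$$
the sum being over the edges of $\gamma_0$. Summation over the arcs and
over $r$ gives at most $64D^*E(\gamma)$. \hfill$\Box$

\smallskip
To estimate $D^*$ we break a crossing of an annulus into many small
crossings which are far apart. This device comes from percolation
theory. Its multiscale form goes back to Aizenman and Burchard
\cite{AB}; binary trees were used by R\'ath \cite{Rath}, and a version
with linear entropy and capacity by Goswami, Rodriguez and Severo
\cite{GRS}. We prove the variant that we need.

\begin{lemma}[Tree]\label{tree}
Let $0<\beta\le1/9$, $r>0$ and $k=2^h$ with an integer $h\ge0$. There
are a number $a\in[\beta r/(3k),\beta r/k]$ and a list of at most
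$C(\beta)^k$ tuples $(z_1,\dots,z_k)$ with the following properties. The
points $z_i$ lie within distance $a$ of the annulus $r\le\|z\|\le2r$,
and
\begin{equation}\label{sparse}
\sum_{j\ne i}\frac{a^2}{\|z_i-z_j\|^2}\le C\beta^2\quad\mbox{for all }i,
\end{equation}
with $C$ independent of $\beta$. Every arc in the annulus with diameter
at least $r$ contains, for some tuple of the list, $k$ disjoint $a$-arcs
lying in the respective balls $\BB(z_i,2a)$.
\end{lemma}

{\bf Proof.} Define $l_0,\dots,l_h$ by $l_h=r$ and
$l_j=(2+j^{-2})l_{j-1}$. Then $2^jl_0\le l_j\le3\cdot2^jl_0$. Our arc
contains an $l_h$-arc. Every $l_j$-arc contains two $l_{j-1}$-arcs at
distance at least $l_{j-1}/j^2$ from each other. The first is its
initial part. The second begins at its last visit to the sphere of
radius $(1+j^{-2})l_{j-1}$ about its initial point. Iteration gives a
binary tree whose $k$ leaves are $l_0$-arcs.

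Put $a=\beta l_0$ and take the initial $a$-arc of each leaf. Let $z_i$
be its initial point rounded to the cubic lattice of mesh $a/\sqrt m$.
The list consists of all tuples that can arise in this way. For a given
leaf, $2^{j-1}$ leaves have their lowest common ancestor with it at
level $j$. The corresponding rounded points are at distance at least
$2^{j-2}l_0/j^2$. As $\sum_j2^{-j}j^4<\infty$, this proves
(\ref{sparse}).

To count the tuples, round the initial point of each node of level $j$
to the lattice of mesh $\beta l_j/\sqrt m$. There are $C(\beta)$ choices
for the root, and $C(\beta)$ choices for each other node once its parent
is known. There are fewer than $2k$ nodes. \hfill$\Box$

\begin{lemma}[One excursion]\label{one}
Let $m\ge4$ and $\delta>0$. Put $\rho=c$ if $\cC$ is the class of
descending chains. If $\cC$ is the class of all chains, put
$\rho=cL^{-2/(m-4)}$ for $m\ge5$ and $\rho=e^{-C\sqrt L}$ for $m=4$. The
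constants, depending on $m$ and $\delta$, can be chosen so that the
following holds for large $T$ and all $0<a\le T$.

Run $W$ from a point of norm $3a$ until its norm is $12a$. With
probability at least $1-\delta$ this path carries no chain
$(W(t_0),\dots,W(t_k))$ of class $\cC$ with all $|t_i-t_{i-1}|\ge1$,
with energy at most $\rho a^2$, and with endpoints at distance at least
$a/2$.
\end{lemma}

{\bf Proof.} {\em Descending chains.} Drop the restriction on the times
and scale to $a=1$. The events that a chain exists decrease as
$\rho\downarrow0$, and we show that their intersection is null. Suppose
that a path carries such chains with energies tending to zero. By (B1)
it is a homeomorphism onto its image, so $\max_i|t_i-t_{i-1}|\to0$. Pass
to a subsequence along which the vectors $\nu$ converge and the initial
and final times converge to $s_0$ and $s_1$. Then $s_0\ne s_1$.
Considering the first passages of the sequence $t_i$ through two given
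times, we obtain a unit vector $\nu$ such that
$$\nu\cdot(W(t)-W(s))\le\tfrac12\|W(t)-W(s)\|$$
for all $s<t$ between $s_0$ and $s_1$ (the sign of $\nu$ is reversed if
$s_1<s_0$). But almost surely the directions of the increments within
each interval with rational endpoints are dense in the sphere, since
disjoint increments have independent uniform directions.

\smallskip
{\em All chains.} Extend $W$ to all real times. Choose an integer
$M=M(\delta)$ and put $\tau=a^2/M$, so that with probability at least
$1-\delta/2$ the excursion lasts at most $Ma^2$, and $W$ oscillates by
less than $a/2$ on every subinterval of $[0,Ma^2]$ of length $2\tau$.
On this event the interval between $t_0$ and $t_k$ contains one of the
$M^2$ intervals $I=[i\tau,(i+1)\tau]\subset[0,Ma^2]$. We may assume
$Ma^2\ge1$. Put $j_1=\lceil\log_2(Ma^2)\rceil\le3L$.

For small $\mu>0$ and $j\ge0$ let $V_j(v)$ be the event that there are
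$s\le v\le t$ with
$$2^{j-1}\le\max(v-s,t-v)\le2^j,\qquad\|W(t)-W(s)\|^2\le2^{j+1}\mu .$$
Let $U$ be the set of $v\in I$ for which none of
$V_0(v),\dots,V_{j_1}(v)$ occurs. Every $v\in I$ lies between $t_{i-1}$
and $t_i$ for some $i$. If $v\in U$, that edge has energy at least
$\mu|t_i-t_{i-1}|$. Hence
\begin{equation}\label{uncovered}
E\ge\mu|U|,
\end{equation}
where $|U|$ is the Lebesgue measure. It remains to bound $|U|$ from
below for each $I$, with failure probability at most $\delta/(2M^2)$.

\smallskip
{\em Case $m\ge5$.} We have $\PP(V_j(v))\le C\mu^{(m-4)/2}$. Indeed,
scale to $2^j=1$ and cover $[v-1,v+1]$ by intervals of length $\mu$.
There are $O(\mu^{-2})$ pairs of them separated by at least $1/4$. For
such a pair condition on the increments inside both intervals, and let
$o,o'$ be the two oscillations. The increment over the gap has bounded
density. So the two pieces come within $\sqrt{2\mu}$ of each other with
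probability at most $C\EE(\sqrt{2\mu}+o+o')^m\le C\mu^{m/2}$.

Thus $\EE|I\setminus U|\le CL\mu^{(m-4)/2}\tau$. Take
$\mu=c'L^{-2/(m-4)}$ with small $c'$. Markov's inequality gives
$|U|\ge\tau/2$ with the required probability, and (\ref{uncovered})
proves the lemma with $\rho=\mu/(4M)$.

\smallskip
{\em Case $m=4$.} Take $\mu=e^{-H}$, where $H=A\sqrt L$ and $A$ is a
large constant. Let $p_j$ be the probability that none of
$V_0(v),\dots,V_j(v)$ occurs, with $p_j=1$ for $j<0$. We claim that
\begin{equation}\label{rec4}
p_j\ge p_{j-1}-\frac{C_2}Hp_{j-2}-C_2e^{-H/2}
\end{equation}
with an absolute constant $C_2$. Scale to $2^j=1$, take $v=0$ and put
$d=\sqrt{2\mu}$. By (B3) and scaling, the $d$-neighborhood of a piece of
the path of duration $d$ has capacity with second moment at most
$C(d/H)^2$. Cover a time interval $J$ of length at most one by
$\lceil1/d\rceil$ such pieces. Their capacities are independent. By
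subadditivity and Chebyshev's inequality,
$\capa(W(J)\oplus\BB(0,d))$ has mean at most $C/H$, and exceeds $2C/H$
with probability $O(d)$.

The events $V_i$ with $i\le j-2$ are determined by the increments on
$[-1/4,1/4]$. Condition on these increments, and discard the event of
probability $O(d)$ that one of the capacities for $J=[-1/4,0]$ and
$J=[0,1/4]$ exceeds $2C/H$. Given also the whole path at negative times,
$W(1/2)$ is Gaussian with covariance $1/4$ times the identity. By (B2),
$W[1/2,1]$ then meets $F=W[-1,0]\oplus\BB(0,d)$ with probability at most
$C\capa F$. Splitting $[-1,0]$ at $-1/4$ shows that the conditional mean
of $\capa F$ is $O(1/H)$. The same holds with time reversed. So $V_j$
has conditional probability $O(1/H)$, which proves (\ref{rec4}).

For large $A$ and $T$, induction on $j\le3L$ now gives
\begin{equation}\label{ratio}
p_j\ge(1-3C_2/H)\,p_{j-1},\qquad p_j\ge e^{-\sqrt L/4}.
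\end{equation}
Indeed, the inequalities for $j-1$ imply $p_{j-2}\le2p_{j-1}$ and
$e^{-H/2}\le p_{j-1}/H$. Then (\ref{rec4}) gives the first inequality
for $j$, and its iteration gives the second.

Put $j_0=j_1-\lceil2\sqrt L\rceil$ and $p=p_{j_0}$. Define
$U_0\supset U$ in the same way as $U$, using only the events with
$j\le j_0$. The conditions $v\in U_0$ and $v'\in U_0$ are independent
when $|v-v'|>2^{j_0+1}$. Hence $\EE|U_0|=p\tau$ and
$\Var|U_0|\le2^{j_0+2}\tau\le8M^2\tau^2e^{-\sqrt L}$. By (\ref{ratio}),
$|U_0|\ge p\tau/2$ with probability tending to one uniformly in $a$.
Also by (\ref{ratio}),
$$\EE|U_0\setminus U|=(p_{j_0}-p_{j_1})\tau\le9C_2\,p\tau/A .$$
For large $A$, Markov's inequality gives $|U|\ge p\tau/4$ with the
required probability. Then (\ref{uncovered}) proves the lemma with
$\rho=e^{-(A+1)\sqrt L}$. \hfill$\Box$

\smallskip
{\bf Proof of Lemma~\ref{area}.} By Lemma~\ref{annuli} it is enough to
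show that with high probability
\begin{equation}\label{Dstar}
D^*\le CL/\rho,
\end{equation}
where $\rho$ has the form given in Lemma~\ref{one}. We shall choose
constants $\beta,b,\delta,s$ in this order, and then $\rho\le1/16$.

With high probability all distances between points of $X$ lie in
$[1/T,T]$. Then $D(x,r)=0$ for $r>T$, and $D(x,r)\le rT$ for all $r$. So
the scales outside $[1/T,T]$ contribute at most $2$. There are at most
$3L$ remaining scales. Split them into two classes according to the
parity of $\log_2r$. Fix $t$ and move the origin to $x=W(t)$. The paths
before and after $t$ are parts of two independent Brownian motions
started at the origin.

\smallskip
{\em Step 1: cheap sites.} Call a pair $(z,a)$ a {\em site}. It is
{\em cheap} if $\BB(z,2a)$ contains a chain in $X$ of class $\cC$ with
energy at most $\rho a^2$ and with endpoints at distance at least $a/2$.

Put $c_0=\beta^2/36$, and suppose that $\sum D(x,r)\ge5L/(c_0\rho)$ over
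one of the two classes. For each $r$ of this class with
$c_0\rho D(x,r)\ge1$, let $k_r$ be the largest power of two not
exceeding this number. Then $N=\sum k_r\ge L$. The annulus of scale $r$
contains an arc of a chain of class $\cC$, with diameter at least $r$
and energy at most $2c_0\rho r^2/k_r$. Lemma~\ref{tree} gives $k_r$
sites and disjoint $a$-arcs. At least half of these arcs have energy at
most $4c_0\rho r^2/k_r^2\le\rho a^2$. The incomplete edges at the ends
of such an arc have length at most $a/4$, so its core makes the site
cheap.

We have found a family of $N\ge L$ sites $(z_i,a_i)$, at least half of
them cheap. There are at most $2^{N+3L}$ sequences $(k_r)$ with sum $N$.
So for each $N$ the family belongs to a nonrandom list of at most
$C_0^N$ families, where $C_0=C_0(\beta)$. We fix one family of the list
and bound the probability that half of its sites are cheap.

\smallskip
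{\em Step 2: the number of excursions.} Let $r_i$ be the scale of the
site $i$, and put $\phi_i=1/r_i$. For small $\beta$, sites of different
scales $r,r'$ are at distance at least $\max(r,r')/4$. Together with
(\ref{sparse}) this shows that the balls $\BB(z_i,24a_i)$ are disjoint,
that they miss the origin, and that
\begin{equation}\label{weights}
\sum_{j\ne i}\frac{a_j^2}{\|z_i-z_j\|^2}\,\frac{\phi_j}{\phi_i}
\le C\beta^2+16\beta^2\sum_{r'\ne r_i}\frac{r_ir'}{\max(r_i,r')^2}
\le C'\beta^2 .
\end{equation}
An {\em excursion} at the site $i$ begins when the path hits
$\BB(z_i,3a_i)$ and ends when it reaches the boundary of
$\BB(z_i,12a_i)$. By (B2), the next excursion takes place at $i$ with
probability at most $1/16$, and at $j\ne i$ with probability at most
$(6a_j/\|z_i-z_j\|)^2$. Give an excursion the weight $\phi$ of its site,
and a missing excursion the weight zero. By (\ref{weights}) we can fix
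$\beta$ so that the conditional mean weight of the next excursion is at
most half the present weight. All nonzero weights lie in $[1/T,T]$. So
each of the two Brownian motions makes more than $j$ excursions with
probability at most $T^22^{-j}$. Since $T\le e^N$, for an even integer
$b$ we get
\begin{equation}\label{count}
\PP(\mbox{more than $bN$ excursions in all})\le2(e^22^{-b/2})^N .
\end{equation}

{\em Step 3: bad excursions.} Reveal in order the excursions of the
first Brownian motion, and then those of the second. Given the earlier
ones and its starting point, each is a stopped Brownian motion. For an
excursion at $(z,a)$ let $F$ be the part of its range in $\BB(z,2a)$,
and put $F^s=F\oplus\BB(0,sa)$, where $0<s<1$. Call the excursion
{\em thick} if a Brownian motion started at some point at distance $3a$
from $z$ hits $F^s$ with probability greater than $\delta/(4b)$. By (B1)
the set $F$ is polar. By Dini's theorem these hitting probabilities tend
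to zero uniformly on the sphere as $s\downarrow0$. By invariance under
scaling and rotation, we can fix $s=s(b,\delta)$ so that every excursion
is thick with conditional probability at most $\delta$.

Take $\rho$ from Lemma~\ref{one}, decreasing it so that
$\rho\le\min(s^2,1/16)$. Call an excursion {\em bad} if it is among the
first $4b$ excursions at its site and one of the following happens:
\begin{itemize}
\item it is thick;
\item it meets $F^s$ for an earlier excursion at the same site which is
not thick;
\item it carries a chain as described in Lemma~\ref{one}.
\end{itemize}
The conditional probability of being bad is at most $3\delta$.

A cheap site with at most $4b$ excursions has a bad one. Indeed, all
vertices of the chain that makes it cheap lie on these excursions, and
its edges have length at most $sa$. If neither of the first two events
ever occurs, consecutive vertices lie on the same excursion, and the
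third event occurs for it.

If there are at most $bN$ excursions in all, then at most $N/4$ sites
have more than $4b$ of them. If moreover half of the sites are cheap,
then at least $N/4$ of the first $bN$ excursions are bad. The latter
event has probability at most $2^{bN}(3\delta)^{N/4}$.

\smallskip
{\em Step 4: the union bound.} Choose $b$ so that
$C_0e^22^{-b/2}\le e^{-2}$, and then $\delta$ so that
$C_02^b(3\delta)^{1/4}\le e^{-2}$. Add (\ref{count}) and the bound of
Step 3, and sum over the families, over $N\ge L$ and over the $T+1$
centers. The result is at most $3(T+1)\sum_{N\ge L}e^{-2N}=O(1/T)$. So
$D^*\le2+10L/(c_0\rho)$ with high probability. This is (\ref{Dstar}).
\hfill$\Box$

\section{Cycle lemma}\label{seccycle}

We first use near self-intersections of the path to save energy on all
scales. A similar saving from true self-intersections underlies the
results of Burdzy \cite{Burdzy} and Fargason \cite{Fargason} on the
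percolation dimension of Brownian paths.

For an interval $I$ with integer endpoints and integers $s,t\in I$, let
$d_I(s,t)$ be the least energy of a chain from $W(s)$ to $W(t)$ that
uses only integer times in $I$. Put
$$Z(I)=\max_{s,t}d_I(s,t),\qquad
\theta_j=5^{-j}\big(\EE\,Z([0,5^j])^2\big)^{1/2}.$$

\begin{lemma}[Shortcuts]\label{short}
For $j\ge1$ we have $\theta_j\le Cj^{-2/(m-4)}$ if $m\ge5$,
$\theta_j\le Ce^{-c\sqrt j}$ if $m=4$, and $\theta_j\le Ce^{-cj}$ if
$m=2,3$.
\end{lemma}

{\bf Proof.} Put $N=5^j$ and $\zeta=N\theta_j$. Cut $[0,5N]$ into five
intervals $I_1,\dots,I_5$ of length $N$. The variables $Z_i=Z(I_i)$ are
independent and identically distributed. The variable $Z=Z([0,5N])$ is
at most $\Sigma=Z_1+\dots+Z_5$, and
\begin{equation}\label{square}
\EE\,\Sigma^2=25\zeta^2-20\Var Z_1 .
\end{equation}
In particular $\theta_j$ is nonincreasing. We shall prove that
$\zeta\ge1$ implies
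\begin{equation}\label{gain}
\theta_{j+1}\le(1-c\psi(\theta_j))\,\theta_j,
\end{equation}
where $\psi(\theta)=(\theta/\theta_0)^{(m-4)/2}$ for $m\ge5$,
$\psi(\theta)=1/\log(e\theta_0/\theta)$ for $m=4$, and $\psi=1$ for
$m=2,3$. If $\Var Z_1\ge\zeta^2/100$, this follows from (\ref{square}).
Otherwise Chebyshev's inequality shows that with probability at least
$3/4$
\begin{equation}\label{large}
Z_i\ge\zeta/2\quad\mbox{for all }i\ne3 .
\end{equation}

Suppose that (\ref{large}) holds and that there is a {\em shortcut}: a
pair of integers $s\in I_1$, $t\in I_5$ with
$\|W(t)-W(s)\|^2\le\zeta/4$. The shortcut joins the five intervals into
a ring. Any two times can be connected within at most three of them, so
one of the intervals other than $I_3$ is not used. Hence
$Z\le\Sigma-\zeta/4$, and $Z^2\le\Sigma^2-\zeta^2/16$. Thus (\ref{gain})
will follow if this event has probability at least $c\psi(\theta_j)$.

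Put $h=\min(\lceil\zeta\rceil,N)$ and $k=\lfloor N/h\rfloor$. Then $h$
has the order of $\zeta$, and $k$ has the order of $1/\theta_j$. Let $s$
and $t$ each run over $k$ integers with spacing $h$, in $I_1$ and $I_5$
respectively. Write $W(t)-W(s)=\eta+\xi_{st}$, where $\eta$ is the
increment over $I_3$. It is independent of all $\xi_{st}$ and of the
event (\ref{large}). Let $R$ be the number of quadruples with
$\|\xi_{st}-\xi_{s't'}\|\le\sqrt\zeta$. This difference is Gaussian with
variance $|s-s'|+|t-t'|$ in each coordinate, so
$$\EE R\le Ck^2\sigma_k,\qquad
\sigma_k=\sum_{0\le i,i'<k}(1+i+i')^{-m/2}.$$
For large $C'$, with probability at least $1/2$ we have (\ref{large}),
$R\le C'k^2\sigma_k$ and $\max\|\xi_{st}\|\le C'\sqrt N$. By the
Cauchy--Schwarz inequality the union of the $k^2$ balls
$\BB(\xi_{st},\sqrt\zeta/2)$ then has volume at least
$c\zeta^{m/2}k^4/R$. The density of $-\eta$ on this union is at least
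$cN^{-m/2}$. So a shortcut has conditional probability at least
$ck^{2-m/2}/\sigma_k$. Now $\sigma_k$ is $O(1)$ for $m\ge5$,
$O(\log2k)$ for $m=4$, and $O(k^{2-m/2})$ for $m=2,3$. This proves
(\ref{gain}).

If $\theta_i<5^{-i}$ for some $i\in[j/2,j]$, then
$\theta_j\le5^{-j/2}$ and we are done. Otherwise (\ref{gain}) holds for
all these indices. In the three cases it shows that
$\theta_i^{-(m-4)/2}$, $\log^2(e\theta_0/\theta_i)$ and
$\log(\theta_0/\theta_i)$, respectively, increase by at least a positive
constant at each step. \hfill$\Box$

\smallskip
{\bf Proof of Lemma~\ref{cycle}.} Let $N=5^j$ be the largest power of
five not exceeding $T^{1/(100m)}$. Put $\tau=N^4\le T^{1/50}$ and
$\theta=\max(\theta_j,1/N)$. By Lemma~\ref{short},
$L/\theta\ge cK_T'$. A {\em schedule} is a sequence of distinct integers
$0=t_0,t_1,\dots,t_k=\tau$ in $[0,\tau]$ with $|t_i-t_{i-1}|\le N$. Note
that $k\le\tau$. Adding to a path a function with Lipschitz constant
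$O(\sqrt{L/\tau})$ changes its energy $E$ along a schedule to at most
\begin{equation}\label{drift}
2E+CLN^2\le2E+\theta\tau .
\end{equation}

Concatenate chains of least energy across the $N^3$ consecutive
intervals of length $N$ in $[0,\tau]$. This gives a random schedule with
mean energy at most $\theta\tau$. With probability at least $1/2$ its
energy is at most $4\theta\tau$ and $\|W(\tau)\|^2\le4m\tau$. By
(\ref{drift}), the bridge $W(t)-tW(\tau)/\tau$ has a schedule of energy
at most $9\theta\tau$ with probability at least $1/2$. The bridge is
independent of $W(\tau)$. Let $G$ be the set of paths $x$ on $[0,\tau]$
with $x(0)=0$ and $\|x(\tau)\|\le1$ that have a schedule of energy at
most $19\theta\tau$. Using (\ref{drift}) again, we get
$$\PP(W\in G)\ge c\tau^{-m/2}\ge cT^{-1/50}.$$

Choose orthonormal vectors $e_1,e_2$ with $\Omega(e_1,e_2)\ne0$, and put
$$f(t)=R\Big(e_1\big(\cos\tfrac{2\pi t}\tau-1\big)
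+e_2\sin\tfrac{2\pi t}\tau\Big),\qquad R^2=\frac{L\tau}{100\pi^2}.$$
Then $I(f)=L/25$. Take $x\in G$ and fix its schedule. For any path $z$
let $Q(z)$ be the integral of $\frac12\Omega(x,dx)$ over the closed
polygon with vertices $z(t_0),\dots,z(t_k)$. This is a quadratic form in
$z$, so
$$Q(x+f)+Q(x-f)-2Q(x)=2Q(f).$$
Since $\sum|t_i-t_{i-1}|^3/\tau^3\le N^3/\tau^2\to0$, we have
$$Q(f)=\frac{R^2}2\,\Omega(e_1,e_2)\sum_i\sin\frac{2\pi(t_i-t_{i-1})}\tau
=(1+o(1))\,\pi R^2\,\Omega(e_1,e_2).$$
Hence $|Q|\ge c(\Omega)L\tau$ for one of the paths $x-f$, $x$, $x+f$. By
(\ref{drift}) all three closed polygons have energy at most
$40\theta\tau$.

Let $G'$ be the set of paths having a schedule whose closed polygon
satisfies these two bounds. We have shown that each $x\in G$ is moved
into $G'$ by one of three shifts. By (B4),
$$cT^{-1/50}\le\PP(W\in G)\le3\,T^{1/50}\,\PP(W\in G')^{1/2}.$$
Thus $\PP(W\in G')\ge T^{-1/10}$ for large $T$. The interval
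$[0,\sqrt T]$ contains at least $T^{2/5}$ consecutive windows of length
$\tau$, and the increments in them are independent. With high
probability the path in one of them, translated to start at the origin,
belongs to $G'$. Neither $Q$ nor the energy changes under translation.
So the corresponding cycle has at most $\tau+1$ edges and satisfies
$|Q|\ge c(\Omega)(L/\theta)E$. \hfill$\Box$

\begin{remark}
The parts of Theorem~\ref{main} which assert that an axiom holds do not
use (\ref{nonint}). They rest on an event that involves only the prices,
and their constants depend on the perturbation only through its $C^1$
norm on $\BB_0$. So they hold simultaneously for all perturbations with
a given $C^1$ bound. Since Lemma~\ref{area} is invariant under scaling,
they also do not depend on the length of the period. They remain true
for the observations in a fixed ball when the logarithmic prices are
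$y_0+s_T\sigma W(t)$, $t=0,\dots,T$, with any step size $s_T>0$.
\end{remark}

\begin{remark}
For $n\le5$ we have located the threshold of the homogeneous axiom only
up to a constant in the exponent. For the generalized axiom with $n=3$,
the proof above gives a violation when $\eps\log T\to\infty$, but we
have no matching bound in the other direction: both (B1) and
(\ref{weights}) are used in a way that requires $m\ge4$.
\end{remark}

\end{document}
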